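\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}

\newcommand{\eqdef}{\doteq}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nrm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\atmix}{t^{\sharp}_{\mathsf{mix}}}
\newcommand{\abtmix}{\overline{t}^{\sharp}_{\mathsf{mix}}}
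\newcommand{\bbeta}{\overline{\beta}}
\DeclareMathOperator{\Law}{Law}

\title{Convex Domination of $\beta$-Mixing Sequences \\ with a Randomized Average-Mixing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for dependent data are commonly deduced from guarantees for independent data by cutting the sample into blocks. Under polynomial mixing, the standard reduction loses a power of the sample size. In this paper, we give each observation its own block length: the envelope average-mixing time at a uniformly random proximity. For every stationary sequence whose $\beta$-mixing coefficients lie below an envelope of polynomial type, we prove that all centered vector-valued additive functionals are dominated in convex order by a constant multiple of their counterparts for the resulting weighted iid sample. No Markov property, spectral gap or entropy condition is needed. A converse shows that this determines the worst-case expected uniform deviation for every countable function class, marginal distribution and sample size, up to a factor depending only on the exponents of the envelope. A variant, which we do not claim to be sharp, covers arbitrary $\beta$-mixing rates.
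\end{abstract}

\tableofcontents

\section{Introduction}
\label{section:introduction}

Let $(X_t)_{t \in \bbZ}$ be a stationary sequence with marginal distribution $\pi$ and $\beta$-mixing coefficients $\beta(s)$. Its average-mixing time $\atmix(\xi)$ is the first lag $s$ at which $\beta(s) \leq \xi$. \citet{wolfer2024} proposed this quantity as a substitute for the worst-case mixing time of a Markov chain. They showed that it can be estimated, and that its envelope version controls deviations of sample means, even for chains that converge sub-geometrically.

To use it, however, one has to choose the proximity $\xi$. Suppose that $N$ independent observations estimate the means of a class of $[0,1]$-valued functions uniformly to within $N^{-\alpha}$, where $\alpha \leq 1/2$. By blocking and coupling, $n$ dependent observations achieve an expected error of order at most
\begin{equation}
\label{eq:blocking}
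\left( \frac{\atmix(\xi)}{n} \right)^{\alpha} + \xi .
\end{equation}
When $\beta(s)$ is of order $s^{-b}$, the best $\xi$ gives $n^{-\alpha b/(\alpha + b)}$, which is slower than the independent rate for every $b$. The long block that is needed on rare occasions is charged to all observations. Sharper results are known for particular statistics and under entropy conditions, but each of them requires reworking the corresponding argument for independent data.

In this paper, we ask for one reduction to independent data that applies to all convex functionals of the empirical measure and avoids this loss. We find that the proximity should be drawn at random. Replace the observations by independent ones, and attach to each a uniform variable $U$, suitably coupled with its value. Let $L$ be the envelope average-mixing time at proximity $U$. Keep the observation with probability $1/L$, and give it the weight $\pm L$. For envelopes of polynomial type, we prove that this sample dominates the original one, and that the comparison is sharp for expected uniform deviations.

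\subsection{Related work}

\subsubsection{Average-mixing time}
The average-mixing time of a Markov chain was studied by \citet{munch2023}. \citet{wolfer2024} identified it with the stationary $\beta$-mixing time and bounded the sample complexity of estimating it. \citet{judd2026} recently obtained lower bounds that nearly match in the uniformly ergodic setting. Our concern is the complementary question of what this quantity guarantees.

\subsubsection{Inequalities and empirical processes under mixing}
The inverse of the mixing rate, integrated over the proximity, governs the covariance, moment and Fuk--Nagaev inequalities of \citet{rio2017} for real-valued sums. \citet{viennet1997} expressed variance and moment bounds through a weight on the state space. Our random block length is modeled on these two ideas. Moment bounds in smooth Banach spaces appear in \citet{dedecker2015}.

For function classes, \citet{nobel1993} showed that uniform laws of large numbers survive $\beta$-mixing, and \citet{yu1994} obtained rates by blocking. Uniform central limit theorems are known under Vapnik--Chervonenkis (VC), bracketing and uniform entropy conditions \citep{arcones1994, doukhan1995, rio2017}. \citet{deb2024} proved maximal inequalities under bracketing conditions that also cover non-summable coefficients. Harris chains can be treated by regeneration \citep{adamczak2008, bertail2019}, a tool that is not available for general $\beta$-mixing sequences.

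\subsubsection{Comparison with independent sums}
Convex comparisons with independent sums are classical for finitely dependent variables \citep[Section~5]{hoeffding1963} and under negative association \citep{shao2000}. We are not aware of one under $\beta$-mixing. Our proofs use the maximal coupling of \citet{goldstein1979} and \citet{berbee1979}. Recursive decoupling along a Cantor set was introduced for Laplace transforms by \citet{merlevede2009} and extended to matrices by \citet{banna2016}; we borrow their sets in Theorem~\ref{theorem:arbitrary}. Our lower bound uses a variant of the infinite-source model \citep{cox1984}, in the spirit of the slowly mixing chains of \citet{doukhan1994}.

\subsection{Main contributions}
We summarize the results here, and refer to Sections~\ref{section:notation} and~\ref{section:randomized} for complete definitions. Write $S_n(f) = \sum_{t=1}^n (f(X_t) - \pi f)$, and let $W_n(f)$ be the corresponding sum over the weighted independent sample described above.

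\subsubsection{Domination by an independent sample}
Suppose that $\beta$ lies below a regular envelope $\bbeta$, meaning one whose decay is pinched between two powers. We show (Theorem~\ref{theorem:main}) that a single coupling of $\pi$ with the uniform proximity satisfies
\begin{equation*}
\bbE \Psi(S_n(f)) \leq \bbE \Psi(C W_n(f))
\end{equation*}
for every $n$, every integrable vector-valued $f$ and every convex $\Psi$. There is no remainder term, and $C$ depends only on the two powers. In particular, it does not depend on the dimension. Every summable sequence $\beta$ has an integrable regular envelope for which $C$ is universal.

\subsubsection{Optimality}
Conversely, every such coupling is matched in expected norm by some stationary sequence with marginal $\pi$ and $\beta \leq \bbeta$ (Theorem~\ref{theorem:converse}). For a regular envelope and any countable class $\calF$ of integrable functions, it follows that
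\begin{equation}
\label{eq:characterization}
\frac{1}{7} \sup_{\text{couplings}} \bbE \nrm{W_n}_{\calF}
\;\leq\; \sup_{X \colon X_0 \sim \pi,\ \beta \leq \bbeta} \bbE \nrm{S_n}_{\calF}
\;\leq\; C \sup_{\text{couplings}} \bbE \nrm{W_n}_{\calF}.
\end{equation}
The worst case over dependent sequences is thus reduced to a question about independent variables.

\subsubsection{Transfer of results for independent data}
If $\beta(s) = O(s^{-b})$ and a bounded class has the distribution-free rate $N^{-\alpha}$, with $\alpha \leq 1/2$ and $\alpha \neq b/(1+b)$, we obtain the rate
\begin{equation*}
n^{-\min\{\alpha,\, b/(1+b)\}}
\end{equation*}
in place of \eqref{eq:blocking}, with no entropy condition. We also deduce a Fuk--Nagaev inequality for suprema over bounded classes, a transfer principle for the uniform central limit theorem under integrable envelopes, and a Bernstein inequality for suprema under exponential mixing.

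\subsection{Notation and setting}
\label{section:notation}
Throughout, $(X_t)_{t \in \bbZ}$ is a stationary sequence in a standard Borel space $\calX$, with marginal $\pi$. For $s \in \bbN = \{1, 2, \dots\}$, the coefficient $\beta(s)$ is the total variation distance between the joint law of $(X_t)_{t \leq 0}$ and $(X_t)_{t \geq s}$ and the product of their laws. We assume that $\beta(s) \to 0$, and set
\begin{equation*}
\atmix(\xi) \eqdef \min \{ s \in \bbN \colon \beta(s) \leq \xi \}.
\end{equation*}
For a Markov chain, this is the definition used by \citet{wolfer2024}. For a $\pi$-integrable $f \colon \calX \to \bbR^D$, we write $\pi f = \int f d\pi$ and
\begin{equation*}
S_n(f) \eqdef \sum_{t=1}^n \left( f(X_t) - \pi f \right).
\end{equation*}
A class $\calF$ is a countable set of $\pi$-integrable real functions, and $\nrm{G}_\calF \eqdef \sup_{f \in \calF} |G(f)|$.

For integrable random vectors, $V \preceq V'$ denotes the convex order: $\bbE \Psi(V) \leq \bbE \Psi(V')$ for all convex $\Psi \colon \bbR^D \to \bbR$, the value $+\infty$ being allowed. Comparisons of this kind extend from finite to countable classes by monotone convergence, for convex non-decreasing functions of $\nrm{\cdot}_\calF$. A sign is a uniform variable on $\{-1, 1\}$.

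\subsection{Outline}
Section~\ref{section:randomized} defines the independent sample. Section~\ref{section:comparison} states the comparison theorems and the converse. Section~\ref{section:implications} draws consequences and compares them with earlier bounds. Complete proofs are collected in the appendix.

\section{The randomized average-mixing time}
\label{section:randomized}

\begin{definition}[Regular envelope]
\label{definition:envelope}
Let $0 < a \leq r < \infty$ and $s_0 \geq 1$. A function $\bbeta \colon [0, \infty) \to (0, 1]$ is a regular envelope with exponents $(a, r)$ and scale $s_0$ when $\bbeta = 1$ on $[0, s_0]$ and
\begin{equation*}
\lambda^{-r} \leq \frac{\bbeta(\lambda s)}{\bbeta(s)} \leq \lambda^{-a} \qquad \text{for all } s \geq s_0,\ \lambda \geq 1.
\end{equation*}
The envelope average-mixing time $\abtmix \colon (0,1] \to [s_0, \infty)$ is the inverse of $\bbeta$ on $[s_0, \infty)$. We write $\beta \leq \bbeta$ when the inequality holds on $\bbN$.
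\end{definition}

\begin{example}[Polynomial mixing]
\label{example:polynomial}
For any $b > 0$, the envelope $\min\{1, (s_0/s)^b\}$ is regular with $a = r = b$, and $\abtmix(\xi) = s_0 \xi^{-1/b}$. The Chebyshev-type birth and death chain examined by \citet{wolfer2024} has no spectral gap, but has such an envelope for every $b < 1/2$.
\end{example}

\begin{example}[Summable coefficients]
\label{example:summable}
Suppose that $\sum_s \beta(s) < \infty$. Let $T = \atmix(U)$ with $U$ uniform on $(0,1)$, so that $\bbP(T > s) = \beta(s)$ for $s \in \bbN$. Define
\begin{equation*}
G(s) = \bbE \min\{ (T/s)^{1/2}, (T/s)^2 \}.
\end{equation*}
Then $G \geq \beta$, $G(1) \geq 1$ and $\int_0^\infty G = 3 \bbE T$. Hence $\bbeta = \min\{1, G\}$ is a regular envelope of $\beta$ with exponents $(1/2, 2)$, and
\begin{equation*}
\int_0^\infty \bbeta(s) ds \leq 3 \Big( 1 + \sum_{s \geq 1} \beta(s) \Big).
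\end{equation*}
\end{example}

\begin{definition}[Independent surrogate]
\label{definition:surrogate}
A coupling is a pair $(Y, U)$ with $Y \sim \pi$ and $U$ uniform on $(0,1)$. The randomized average-mixing time is $L \eqdef \abtmix(U)$, so that $\bbP(L > s) = \bbeta(s)$. Given $(Y, U)$, let $\theta$ be Bernoulli with mean $1/L$, and let $\sigma$ be an independent sign. Take iid copies $(Y_i, L_i, \theta_i, \sigma_i)$ and an independent Poisson variable $N_n$ with mean $n$. The surrogate is
\begin{equation*}
W_n(f) \eqdef \sum_{i=1}^{N_n} \sigma_i \theta_i L_i \left( f(Y_i) - \pi f \right).
\end{equation*}
\end{definition}

If $L$ were a constant $s$, the surrogate would consist of about $n/s$ independent observations with weight $\pm s$, as in ordinary blocking.

\section{Comparison with an independent sample}
\label{section:comparison}

\subsection{Under a regular envelope}

\begin{theorem}[Convex domination]
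\label{theorem:main}
Suppose that $\beta \leq \bbeta$ for a regular envelope with exponents $(a, r)$. There exists a coupling $(Y, U)$ such that, for all $n, D \in \bbN$ and all $\pi$-integrable $f \colon \calX \to \bbR^D$,
\begin{equation*}
S_n(f) \preceq C W_n(f),
\end{equation*}
where $C$ depends only on $a$ and $r$.
\end{theorem}

\begin{proof}[Proof sketch]
We halve the trajectory recursively, and make the two halves independent by a maximal coupling. This expresses $S_n(f)$ as an iid sum plus one correction for each node of a binary tree. At distance $s$ from a cut, a correction is needed with probability at most $\beta(s)$.

Corrections at different heights are dependent. We show that a rare correction can be traded in convex order for an independent Poisson jump, at a multiplicative cost paid once per height rather than once per node (Lemma~\ref{lemma:tree}). The jump has to absorb the corrections below its node. To keep it short, we sort corrections by the ratio of the node length to their distance from the cut, and treat each ratio separately.

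Finally, a rare state could be counted at many heights. A monotone fixed-point argument delays the height at which such a state enters the sum, and this restores the marginal $\pi$. The details are in Section~\ref{proof:main}.
\end{proof}

\begin{remark}
For real $f$ and $\Psi(x) = x^2$, the theorem gives
\begin{equation}
\label{eq:variance}
\bbE S_n(f)^2 \leq C^2 n\, \bbE \left[ L (f(Y) - \pi f)^2 \right] \leq C^2 n \int_0^1 \abtmix(\xi) Q_f(\xi)^2 d\xi,
\end{equation}
where $Q_f$ is the decreasing rearrangement of $|f - \pi f|$ under $\pi$. These have the form of the inequalities of Viennet and Rio. The coupling depends on the unknown law of the process. As in \eqref{eq:variance}, it is often enough to know its two marginals.
\end{remark}

\subsection{Optimality}

\begin{theorem}[Converse]
\label{theorem:converse}
Let $\pi$ be a distribution, $\bbeta$ a regular envelope and $(Y, U)$ any coupling. There exists a stationary sequence with marginal $\pi$ and $\beta \leq \bbeta$ such that, for every $n \in \bbN$ and every class $\calF$,
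\begin{equation*}
\bbE \nrm{S_n}_\calF \geq \frac{1}{7} \bbE \nrm{W_n}_\calF.
\end{equation*}
\end{theorem}

Theorems~\ref{theorem:main} and~\ref{theorem:converse} together prove \eqref{eq:characterization}.

\begin{remark}
The converse concerns the worst sequence under the envelope; a particular sequence may behave much better. It also cannot extend to all convex functions, since $S_n(f)$ is bounded for bounded $f$, while $W_n(f)$ generally is not.
\end{remark}

\subsection{Under an arbitrary mixing rate}
A regular envelope cannot express exponential decay, and it excludes logarithmic decay. The next result applies to any rate. It uses one proximity for each dyadic scale.

\begin{theorem}
\label{theorem:arbitrary}
Let $\xi_1, \dots, \xi_K > 0$ satisfy $\sum_k \xi_k \leq 1/4$, and let
\begin{equation*}
s \geq 1 + \sum_{k=1}^K 2^{-k} \atmix(\xi_k).
\end{equation*}
There exist measurable $w_0, \dots, w_K \colon \calX \to [0,1]$, with $w_0 = 1$ and $\pi w_k \leq \xi_k$ for $k \geq 1$, such that for all $n \leq 2^K s$ and all $\pi$-integrable $f \colon \calX \to \bbR^D$,
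\begin{equation*}
S_n(f) \preceq 156\, s \sum_{k=0}^K 2^k Z_k(f).
\end{equation*}
Here the $Z_k(f)$ are independent, and $Z_k(f)$ is the sum of $f(y) - \pi f$, with independent signs, over the points $y$ of a Poisson process of intensity $2^{K-k} w_k \pi$.
\end{theorem}

\section{Implications at various rates of mixing}
\label{section:implications}
Each result below combines Section~\ref{section:comparison} with a statement about independent variables. Some use the following hypothesis.

\begin{condition}[Distribution-free rate]
\label{condition:rate}
The functions in $\calF$ take values in $[0,1]$. There exist $d \geq 1$ and $\alpha \in (0, 1/2]$ such that, for every $N$, every iid sequence $(Y_i)$ in $\calX$ and independent signs $(\sigma_i)$,
\begin{equation*}
\bbE \sup_{f \in \calF} \Big| \frac{1}{N} \sum_{i=1}^N \sigma_i f(Y_i) \Big| \leq \left( \frac{d}{N} \right)^{\alpha}.
\end{equation*}
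\end{condition}

For example, VC classes of sets satisfy the condition with $\alpha = 1/2$ and $d$ proportional to the VC dimension. So do their convex hulls, which have the same Rademacher averages.

\subsection{Polynomial mixing}

\begin{corollary}[Uniform deviations]
\label{corollary:rate}
Suppose that $\beta(s) \leq (s_0/s)^b$ with $s_0 \geq 1$ and $b > 0$, and that Condition~\ref{condition:rate} holds with $\alpha \neq b/(1+b)$. Then
\begin{equation*}
\frac{1}{n} \bbE \nrm{S_n}_\calF \leq C \left( \frac{d s_0}{n} \right)^{\min\{\alpha,\, b/(1+b)\}},
\end{equation*}
where $C$ depends only on $\alpha$ and $b$.
\end{corollary}

\begin{corollary}[Fuk--Nagaev inequality for suprema]
\label{corollary:fuk}
In the setting of Theorem~\ref{theorem:main}, let $\calF$ be any class of $[0,1]$-valued functions with
\begin{equation*}
0 < \varsigma^2 \eqdef \sup_{f \in \calF} \int_0^1 \abtmix(\xi) Q_f(\xi)^2 d\xi < \infty.
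\end{equation*}
For all $x \geq \max\{s_0, \varsigma \sqrt{n}\}$, it holds that
\begin{equation*}
\bbP \Big( \nrm{S_n}_\calF \geq C \left( \bbE \nrm{W_n}_\calF + x \right) \Big) \leq 2 \exp \left( - \frac{x^2}{3 n \varsigma^2} \right) + C \frac{n \bbeta(x)}{x},
\end{equation*}
where $C$ depends only on $a$ and $r$.

In particular, take the envelope of Example~\ref{example:polynomial} with $b > 1$, and assume Condition~\ref{condition:rate} with $\alpha = 1/2$. For $\eps, \delta \in (0,1)$, we have $\nrm{S_n}_\calF \leq \eps n$ with probability at least $1 - \delta$ whenever
\begin{equation}
\label{eq:sample-complexity}
n \geq C_b \left( s_0 \frac{d + \log(2/\delta)}{\eps^2} + \frac{\abtmix(\eps \delta)}{\eps} \right),
\end{equation}
where $C_b$ depends only on $b$.
\end{corollary}

\subsection{Summable mixing coefficients}

\begin{corollary}[Uniform central limit theorem]
\label{corollary:clt}
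In the setting of Theorem~\ref{theorem:main}, suppose that $\int_0^\infty \bbeta < \infty$. If $\{ \sigma \theta L (f(Y) - \pi f) \colon f \in \calF \}$ is a Donsker class for iid copies of $(Y, L, \theta, \sigma)$, then $n^{-1/2} S_n$ converges weakly in $\ell^\infty(\calF)$ to a tight Gaussian process.
\end{corollary}

By Example~\ref{example:summable}, an integrable regular envelope exists whenever $\sum_s \beta(s) < \infty$. Any criterion for independent data can then be used to check the hypothesis.

\subsection{Exponential mixing}

\begin{corollary}[Bernstein inequality for suprema]
\label{corollary:bernstein}
Suppose that $\atmix(\xi) \leq \tau \log(1/\xi)$ for all $\xi \leq 1/4$, where $\tau \geq 1$, and that Condition~\ref{condition:rate} holds. For $\delta \in (0,1)$, with probability at least $1 - \delta$,
\begin{equation*}
\frac{1}{n} \nrm{S_n}_\calF \leq C \left[ \left( \frac{d \tau}{n} \right)^{\alpha} + \sqrt{\frac{\tau \log(1/\delta)}{n}} + \frac{\tau \log(2n) \log(1/\delta)}{n} \right],
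\end{equation*}
where $C$ is universal.
\end{corollary}

\subsubsection*{Comparison with prior results}
The exponents in Corollary~\ref{corollary:rate} were found by \citet{deb2024} for classes with polynomial bracketing entropy in supremum norm. The corollary shows that the distribution-free rate alone implies them.

For a single function, \citet[Lemma~2.1]{wolfer2024} require a length of order $(\eps^{-2} \log(4/\delta))^{1 + 1/b}\, \abtmix(\delta)$. The last term of \eqref{eq:sample-complexity} equals $\eps^{-1 - 1/b}\, \abtmix(\delta)$. For one function, this improvement already follows from the Fuk--Nagaev inequality of \citet[Chapter~6]{rio2017}. Here it holds uniformly over a class, and the last term does not grow with $d$.

For a single function under geometric strong mixing, a weaker hypothesis than ours, \citet[Theorem~1]{merlevede2009} prove the analogue of Corollary~\ref{corollary:bernstein} with $\log n \log\log n$ in place of $\log(2n)$.

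\section{Conclusion}
Under an envelope of polynomial type, a $\beta$-mixing sample is dominated in convex order by an independent sample weighted with the randomized average-mixing time. For expected uniform deviations, this describes the worst case up to constants, class by class. Dependence can therefore be removed once, before the function class is examined. For faster rates we obtained a comparison as well, but we have not determined the optimal distribution of the weights. The best constant in Theorem~\ref{theorem:main} also remains open.

\appendix

\section{Proofs}
\label{section:proofs}
We begin with three tools. The first is due to \citet{goldstein1979} and \citet{berbee1979}; see also \citet[Theorem~5.1]{rio2017}.

\begin{lemma}[Maximal coupling]
\label{lemma:maximal}
On an extension of the probability space, there is a copy $(X_t^*)_{t \geq 1}$ of $(X_t)_{t \geq 1}$, independent of $(X_t)_{t \leq 0}$, such that for every $s \in \bbN$,
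\begin{equation*}
\bbP(X_t \neq X_t^* \text{ for some } t \geq s) \leq \beta(s).
\end{equation*}
\end{lemma}

We write $\overline{V} = V - \bbE V$ for a random vector $V$. To compare two centered vectors, it suffices to test convex functions $\phi \geq 0$ with $\phi(0) = 0$, by subtracting a supporting affine function. These satisfy $\phi(\lambda x) \geq \lambda \phi(x)$ for $\lambda \geq 1$. Hence $0 \preceq V \preceq \lambda V$ when $V$ is centered. The convex order is preserved by independent sums and by mixtures. For finitely many vectors with arbitrary dependence and numbers $c_i > 0$, convexity gives
\begin{equation}
\label{eq:sum-rule}
V_i \preceq c_i Z \text{ for all } i \implies \sum_i V_i \preceq \Big( \sum_i c_i \Big) Z.
\end{equation}

A \emph{gauge} is an even convex $\psi \colon \bbR^D \to \bbR$ with $\psi(0) = 0$. We will often use that $\psi(\ell x)/\ell$ is non-negative and non-decreasing in $\ell > 0$. For a finite measure $\nu$ on $\bbR^D$ with finite first moment, let $Z(\nu)$ be the sum of the points of a Poisson process of intensity $\nu$, each multiplied by an independent sign. Adding independent such sums adds their intensities. We specify $\nu$ through its integrals $\nu(\psi)$. For instance, when $\pi f = 0$,
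\begin{equation}
\label{eq:surrogate-intensity}
W_n(f) \text{ has the law of } Z(\nu), \text{ with } \nu(\psi) = n\, \bbE \frac{\psi(L f(Y))}{L}.
\end{equation}

\begin{lemma}
\label{lemma:poisson}
The following statements hold.
\begin{enumerate}
\item[(i)] If $\lambda \geq 1$ and $\nu(\psi) \leq \lambda \nu'(\psi)$ for all gauges $\psi$, then $Z(\nu) \preceq \lambda Z(\nu')$.
\item[(ii)] For every integrable $V$, we have $\overline{V} \preceq 4 Z(\Law(V))$.
\item[(iii)] Let $\vartheta$ be a signed measure on $\calX$ with $|\vartheta| \leq \zeta$, and let $f$ be $\zeta$-integrable. If $\ell > 0$ and $\ell \geq \zeta(\calX)$, then $\psi(\int f d\vartheta) \leq \ell^{-1} \int \psi(\ell f) d\zeta$ for every gauge $\psi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Since $\lambda \psi(x) \leq \psi(\lambda x)$, we may rescale the points of $\nu'$ and take $\lambda = 1$. Add mass at the origin so that the two measures have equal mass. For convex $\phi$, the function $(\phi(x) + \phi(-x))/2 - \phi(0)$ is a gauge. Thus one signed point drawn from $\nu$ is dominated by one signed point drawn from $\nu'$. Now condition on the number of points.

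(ii) Let $V'$ be an independent copy of $V$ and $\sigma$ an independent sign. Then $\overline{V} \preceq V - V'$, which has the law of $\sigma V - \sigma V' \preceq 2 \sigma V$. Let $\phi \geq 0$ be convex with $\phi(0) = 0$. Restrict to the event that the Poisson process has a point, and apply Jensen's inequality to the other points:
\begin{equation*}
\bbE \phi(2 Z(\Law(V))) \geq (1 - e^{-1}) \bbE \phi(2 \sigma V) \geq \bbE \phi(\sigma V).
\end{equation*}

(iii) Apply Jensen's inequality to the sub-probability measure $|\vartheta|/\ell$, using that $\psi$ is even and $\psi(0) = 0$.
\end{proof}

In a complete binary tree, $h(v)$ denotes the height of the node $v$, with leaves at height $0$. The left and right children of $v$ are $v'$ and $v''$, and the root is $o$.

\begin{lemma}[Decoupling rare events on a tree]
\label{lemma:tree}
Let $(T_v)$ be integrable random vectors indexed by a finite complete binary tree, such that the vectors at any one height are independent. Suppose that for every internal node $v$,
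\begin{equation*}
T_v = T_{v'} + T_{v''} \quad \text{outside an event } E_v \text{ with } \bbP(E_v) \leq q_{h(v)},
\end{equation*}
where $\sum_k q_k \leq 1/4$. Define $\nu = \sum_{v \text{ internal}} \nu_v$ by
\begin{equation*}
\nu_v(\psi) = 2\, \bbE \left[ \one_{E_v} \left( \psi(T_{v'} + T_{v''}) + \psi(T_v) + \psi(\overline{T}_v) \right) \right].
\end{equation*}
Then, with $Z(\nu)$ independent of the leaves,
\begin{equation*}
\overline{T}_o \preceq 13 \Big( \sum_{h(v) = 0} \overline{T}_v + Z(\nu) \Big).
\end{equation*}
\end{lemma}

\begin{proof}
Fix an internal node, and write $T = T_v$, $G = T_{v'} + T_{v''}$, $E = E_v$ and $q = q_{h(v)}$. We claim that
\begin{equation}
\label{eq:one-step}
\overline{T} \preceq e^{10 q} \left( \overline{G} + Z(\nu_v) \right),
\end{equation}
where the two terms on the right are independent. This is clear if $q = 0$, so let $q > 0$.

Let $\phi \geq 0$ be convex with $\phi(0) = 0$. Outside $E$ we have $\overline{T} = \overline{G} + z$, where $z = \bbE[\one_E G] + \bbE[\one_E (-T)]$. Since $\phi \geq 0$,
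\begin{align*}
\bbE \phi(\overline{T})
&\leq \bbE \phi(\overline{G} + z) + \bbE[\one_E \phi(\overline{T})] \\
&\leq \bbE \phi \Big( \frac{\overline{G}}{1 - 2q} \Big) + 2 q\, \phi \Big( \frac{z}{2q} \Big) + \bbE[\one_E \phi(\overline{T})] \\
&\leq \bbE \phi \Big( \frac{\overline{G}}{1 - 2q} \Big) + \bbE \left[ \one_E \left( \phi(G) + \phi(-T) + \phi(\overline{T}) \right) \right].
\end{align*}
The last step is Jensen's inequality for a measure of mass $\bbP(E)/q \leq 1$.

Put $\lambda = e^{6q}/(1 - 2q) \leq e^{10q}$. The mass of $\nu_v$ is at most $6q$. Keep only the events that its Poisson process has no point or one point, and on the latter apply Jensen's inequality to $\overline{G}$. This gives
\begin{equation*}
\bbE \phi \left( \lambda (\overline{G} + Z(\nu_v)) \right)
\geq e^{-6q} \Big( \bbE \phi(\lambda \overline{G}) + \sum_{V \in \{G, T, \overline{T}\}} \bbE \left[ \one_E \left( \phi(\lambda V) + \phi(-\lambda V) \right) \right] \Big).
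\end{equation*}
Since $e^{-6q} \phi(\lambda x) \geq \phi(x/(1-2q)) \geq \phi(x)$, the right side is at least $\bbE \phi(\overline{T})$. This proves \eqref{eq:one-step}.

The children of a node are independent, so \eqref{eq:one-step} can be iterated. By induction, a node $v$ of height $k$ satisfies
\begin{equation*}
\overline{T}_v \preceq e^{10 (q_1 + \dots + q_k)} \Big( \sum_{u \text{ leaf}} \overline{T}_u + Z \Big( \sum_{u \text{ internal}} \nu_u \Big) \Big),
\end{equation*}
where both sums run over the subtree rooted at $v$. Finally, $e^{5/2} < 13$.
\end{proof}

\subsection{Proof of Theorem~\ref{theorem:main}}
\label{proof:main}
Constants denoted by $C, C_1, C_2, \dots$ depend only on $a$ and $r$. Steps 1--5 do not involve $f$ or $n$.

\paragraph{Step 1: skipping.}
Choose $\kappa \geq 2$, depending only on $a$, with $(\kappa/2)^{-a} \leq (1 - 2^{-a})/8$. Set $t_0 = \lceil \kappa s_0 \rceil \leq 2 \kappa s_0$ and $p_j = \bbeta(2^{j-1} t_0)$ for $j \geq 0$. Then
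\begin{equation}
\label{eq:p}
\sum_{j \geq 0} p_j \leq \frac{1}{8}, \qquad p_0 \geq \kappa^{-r}, \qquad 2^{-r} p_j \leq p_{j+1} \leq 2^{-a} p_j.
\end{equation}
Let $I_0 = \{1\}$ and $I_j = \{2^{j-1} + 1, \dots, 2^j\}$ for $j \geq 1$. In Steps 2--6, $X$ denotes the skipped sequence $(X_{t t_0})_{t \in \bbZ}$. Its mixing coefficient at any lag in $I_j$ is at most $p_j$.

\paragraph{Step 2: a tree of couplings.}
Let $\mu_k$ be the law of $(X_1, \dots, X_{2^k})$. For each $k \geq 0$, Lemma~\ref{lemma:maximal} provides three strings $A, B, B^*$ of length $2^k$ with
\begin{equation*}
(A, B) \sim \mu_{k+1}, \qquad (A, B^*) \sim \mu_k \otimes \mu_k, \qquad \bbP(B_s \neq B_s^*) \leq p_j \quad (s \in I_j,\ j \leq k).
\end{equation*}
Fix the conditional law of $B^*$ given $(A, B)$, once for each $k$.

For $K \geq 0$, identify the nodes of the tree of height $K$ with the dyadic subintervals of $\{1, \dots, 2^K\}$. The root carries the string $X^o = (X_1, \dots, X_{2^K})$. If a node $v$ of height $k+1$ carries $X^v = (A, B)$, draw $B^*$ from the fixed conditional law using fresh randomness, and set $X^{v'} = A$ and $X^{v''} = B^*$. For each $j \leq k$, also draw an independent uniform position $s(v,j) \in I_j$, and put
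\begin{equation*}
y_{v,j} = B_{s(v,j)}, \qquad y_{v,j}^* = B^*_{s(v,j)}.
\end{equation*}
Both points have law $\pi$. By induction from the root, the subtrees rooted at height $k$, together with their strings and positions, are iid. Their law does not depend on $K$.

\paragraph{Step 3: active corrections.}
Call a measurable $m \colon \calX \to \{0, 1, \dots\}$ \emph{admissible} if $\pi(m > j) \leq p_j$ for all $j \geq 0$. Fix such an $m$, and define
\begin{equation*}
E_{v,j} = \{ y_{v,j} \neq y_{v,j}^* \} \cup \{ m(y_{v,j}) > j \},
\qquad
\eta_{v,j} = 2^j \one_{E_{v,j}} \big( \delta_{y_{v,j}} + \delta_{y_{v,j}^*} \big).
\end{equation*}
We say that the pair $(v,j)$ is active on $E_{v,j}$, an event of probability at most $2 p_j$. Its \emph{type} is $i = h(v) - 1 - j \geq 0$. Define the random measures
\begin{equation*}
\zeta_{v,j} = \sum_{(u,j')} \eta_{u,j'}, \qquad
\zeta^\circ_{v,j} = \sum_{(u,j')} \one_{\{m \leq h(u)\}}\, \eta_{u,j'},
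\end{equation*}
where both sums run over the pairs $(u,j')$ of type $i$ with $u \subseteq v$, and the indicator restricts the measure to a subset of $\calX$. Put $M_{v,j} = 1 + 2^{-j} \zeta_{v,j}(\calX)$. The joint law of these objects depends only on $(i,j)$, and we denote a copy by $(E_{ij}, \zeta_{ij}, \zeta^\circ_{ij}, M_{ij})$.

For $0 \leq l \leq j$, the sums contain $2^l$ independent pairs with $j' = j - l$. Let $V_l$ be the number of these that are active. Then
\begin{equation*}
M_{ij} = 1 + 2 \sum_{l=0}^j 2^{-l} V_l, \qquad \bbE V_l \leq 2^{l+1} p_{j-l}.
\end{equation*}
By \eqref{eq:p}, $\bbE \zeta_{ij}(\calX) \leq 2^{j-1}$, and therefore
\begin{equation}
\label{eq:mass}
(\zeta_{ij} + \bbE \zeta_{ij})(\calX) \leq 2^j M_{ij}.
\end{equation}
We claim that, uniformly in $i$, $j$ and the admissible function $m$,
\begin{equation}
\label{eq:cascade}
\bbE \left[ \one_{E_{ij}} M_{ij}^{r+2} \right] \leq C_1 p_j.
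\end{equation}
To see this, set $x_l = 6 (r+1) 2^l \max\{ 2^{-l/2}, \sqrt{p_{j-l}} \}$. Then $e\, \bbE V_l / x_l \leq \sqrt{p_{j-l}}$. Since $2^{l/2} \geq (l+1)/2$, we also have $x_l / 2 \geq 1 + (r+1) l$. The Chernoff bound for the binomial variable $V_l$ and \eqref{eq:p} give
\begin{equation*}
\bbP(V_l \geq x_l) \leq \left( \frac{e\, \bbE V_l}{x_l} \right)^{x_l} \leq p_{j-l}^{1 + (r+1) l} \leq 2^{-(r+1) l} p_{j-l} \leq 2^{-l} p_j.
\end{equation*}
Moreover, $2^{-l} V_l \leq 2^{-l} x_l + \one_{\{V_l \geq x_l\}}$, and $\sum_l 2^{-l} x_l \leq C$ by \eqref{eq:p}. With $q = r + 2$, Minkowski's inequality yields
\begin{equation*}
\nrm{\one_{E_{ij}} M_{ij}}_q \leq (1 + 2C)(2 p_j)^{1/q} + 2 \sum_{l \geq 0} (2^{-l} p_j)^{1/q},
\end{equation*}
which proves \eqref{eq:cascade}.

\paragraph{Step 4: choosing $m$.}
In this step, functions on $\calX$ are taken modulo $\pi$-null sets. Put $\gamma_i = (i+1)^2$. For admissible $m$, let $\rho_{ij}^m$ be the density with respect to $\pi$ of the measure
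\begin{equation*}
2^{-j}\, \bbE \left[ \one_{E_{ij}} (\zeta_{ij} + \bbE \zeta_{ij}) \right].
\end{equation*}
This density exists because all sampled points have law $\pi$. Define
\begin{equation*}
H_k^m = \sum_{i \geq 0} 2^{-i} \gamma_i \sum_{j > k} \rho_{ij}^m.
\end{equation*}
By \eqref{eq:p}, \eqref{eq:mass} and \eqref{eq:cascade}, we have $\pi H_k^m \leq C_2 p_k$, with $C_2$ independent of $m$. Let
\begin{equation*}
(\Phi m)(y) = \min \{ k \geq 0 \colon H_k^m(y) \leq C_2 \}.
\end{equation*}
Markov's inequality shows that $\Phi m$ is admissible.

Increasing $m$ enlarges all the events $E_{v,j}$, and hence increases $\rho_{ij}^m$ and $\Phi m$. Thus the sequence $m_0 = 0$, $m_{l+1} = \Phi m_l$ is non-decreasing. Its limit $m$ satisfies $\pi(m > j) \leq p_j$, so it is finite almost everywhere and admissible. The sets $\{m_l > j\}$ increase to $\{m > j\}$, so $H_k^{m_l}$ increases to $H_k^m$ by monotone convergence. Since $H_k^{m_l}$ is non-increasing in $k$,
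\begin{equation*}
H_{m(y)}^{m_l}(y) \leq H_{m_{l+1}(y)}^{m_l}(y) \leq C_2.
\end{equation*}
Letting $l \to \infty$, we obtain
\begin{equation}
\label{eq:fixed-point}
H_{m(y)}^m(y) \leq C_2 \quad \text{for } \pi\text{-almost every } y.
\end{equation}
We use this $m$ from now on.

\paragraph{Step 5: the joint law of state and weight.}
With $Y \sim \pi$, define a measure on $\calX \times [1, \infty)$ by
\begin{equation}
\label{eq:Lambda}
\Lambda = \sum_{i \geq 0} 2^{-i} \gamma_i \Big( \Law \big( Y, \gamma_i 2^{m(Y)} \big)
+ \sum_{j \geq 0} 2^{-j}\, \bbE \big[ \one_{E_{ij}} (\zeta_{ij}^\circ + \bbE \zeta_{ij}^\circ) \otimes \delta_{\gamma_i 2^j M_{ij}} \big] \Big).
\end{equation}
We show that, for some $C_3 \geq 1$ and all $k \geq 0$,
\begin{equation}
\label{eq:marginals}
\Lambda( \cdot \times [1, \infty)) \leq C_3 \pi, \qquad \Lambda(\calX \times (2^k, \infty)) \leq C_3 p_k.
\end{equation}

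For the first bound, let $\rho_{ij}^\circ \leq \rho_{ij}^m$ be the density of $2^{-j} \bbE[ \one_{E_{ij}} (\zeta_{ij}^\circ + \bbE \zeta_{ij}^\circ) ]$. Dropping all activity indicators gives
\begin{equation*}
\rho_{ij}^\circ(y) \leq 4\, \big| \{ 0 \leq j' \leq j \colon m(y) \leq i + j' + 1 \} \big|.
\end{equation*}
Hence $\sum_{j \leq m(y)} \rho_{ij}^\circ(y) \leq 4 (i+2)^2$. The terms with $j > m(y)$ are controlled by \eqref{eq:fixed-point}. The first marginal of $\Lambda$ therefore has density at most
\begin{equation*}
\sum_{i \geq 0} 2^{-i} \gamma_i \left( 1 + 4 (i+2)^2 \right) + C_2.
\end{equation*}

For the second bound, note that $\pi(m = j) \leq C p_j$ for all $j \geq 0$, by admissibility and \eqref{eq:p}. For $M \geq 1$,
\begin{equation*}
\one_{\{\gamma_i 2^j M > 2^k\}} \leq (\gamma_i M)^{r+1} \min\{ 1, 2^{(j-k)(r+1)} \}.
\end{equation*}
Together with \eqref{eq:mass}, \eqref{eq:cascade} and \eqref{eq:p}, this gives
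\begin{equation*}
\Lambda(\calX \times (2^k, \infty)) \leq C \sum_{i \geq 0} 2^{-i} \gamma_i^{r+2} \sum_{j \geq 0} p_j \min\{ 1, 2^{(j-k)(r+1)} \} \leq C_3 p_k.
\end{equation*}

By \eqref{eq:marginals}, we can add mass on $\calX \times \{1\}$ to $\Lambda / C_3$ so as to obtain the law of a pair $(Y, L')$ with
\begin{equation}
\label{eq:pair}
Y \sim \pi, \qquad L' \geq 1, \qquad \bbP(L' > 2^k) \leq p_k \quad (k \geq 0), \qquad \Lambda \leq C_3 \Law(Y, L').
\end{equation}

\paragraph{Step 6: domination of the skipped sequence.}
Assume without loss of generality that $\pi f = 0$, and define $\nu_K$ by
\begin{equation*}
\nu_K(\psi) = 2^K \int \frac{\psi(\ell f(y))}{\ell} \Lambda(dy, d\ell).
\end{equation*}
We show that for any deterministic $c_1, \dots, c_{2^K} \in \{0,1\}$,
\begin{equation}
\label{eq:core}
S \eqdef \sum_{t=1}^{2^K} c_t f(X_t) \preceq C Z(\nu_K).
\end{equation}
Write $f_j = f \one_{\{m \leq j\}}$, and let $c_{v,s}$ be the coefficient of the $s$th element of the interval $v$. Put
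\begin{equation*}
R_v = \sum_{j=0}^{h(v)} \sum_{s \in I_j} c_{v,s} f_j(X_s^v), \qquad
Q_j = \sum_{s \in I_j} c_s (f - f_j)(X_s),
\end{equation*}
so that $S = R_o + \sum_{j=0}^K Q_j$. At an internal node, the left half of $R_v$ equals $R_{v'}$, and the positions of the right half form $I_{h(v)}$. Therefore
\begin{equation}
\label{eq:telescoping}
R_v - R_{v'} - R_{v''} = \sum_{j < h(v)} \sum_{s \in I_j} c_{v'',s} \left( f_{h(v)}(B_s) - f_j(B_s^*) \right).
\end{equation}
The inner sum in \eqref{eq:telescoping} is the conditional expectation, given all the strings, of
\begin{equation*}
\Delta_{v,j} = |I_j|\, c_{v'', s(v,j)} \left( f_{h(v)}(y_{v,j}) - f_j(y_{v,j}^*) \right).
\end{equation*}
This variable vanishes outside $E_{v,j}$. Let $T_v^i$ be the sum of $\Delta_{u,j}$ over the pairs $(u,j)$ of type $i$ with $u \subseteq v$. Summing \eqref{eq:telescoping} over the tree, applying Jensen's inequality and using $\bbE S = 0$, we get
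\begin{equation}
\label{eq:three-parts}
S \preceq \sum_{h(v) = 0} \overline{R}_v + \sum_{i=0}^{K-1} \overline{T_o^i} + \sum_{j=0}^K \overline{Q}_j.
\end{equation}
We bound the three parts in turn.

\emph{Leaves.} The $R_v$ are independent, and $\sum_{h(v)=0} \bbE \psi(R_v) \leq 2^K \bbE \psi(f(Y)) \leq \nu_K(\psi)$ for every gauge. The last inequality uses the first term of \eqref{eq:Lambda} with $i = 0$. By Lemma~\ref{lemma:poisson}, $\sum_{h(v)=0} \overline{R}_v \preceq 4 Z(\nu_K)$.

\emph{Corrections.} Fix $i$. The vectors $\gamma_i T_v^i$ vanish at heights up to $i$. At height $i + j + 1$, they satisfy the hypothesis of Lemma~\ref{lemma:tree} with the events $E_{v,j}$ and $q_{i+j+1} = 2 p_j$. These numbers sum to at most $1/4$. Each of the vectors $T_{v'}^i + T_{v''}^i$, $T_v^i$ and $\overline{T_v^i}$ has the form $\int f d\vartheta$ with $|\vartheta| \leq \zeta_{v,j}^\circ + \bbE \zeta_{v,j}^\circ$. There are $2^{K-i-j-1}$ nodes at this height. By \eqref{eq:mass} and Lemma~\ref{lemma:poisson}(iii), the intensity $\nu$ in Lemma~\ref{lemma:tree} satisfies
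\begin{equation*}
\nu(\psi) \leq 6 \sum_{j \geq 0} 2^{K-i-j-1}\, \bbE \left[ \one_{E_{ij}} \int \frac{\psi(\gamma_i 2^j M_{ij} f)}{2^j M_{ij}}\, d(\zeta_{ij}^\circ + \bbE \zeta_{ij}^\circ) \right] \leq 3 \nu_K(\psi).
\end{equation*}
Consequently, $\overline{T_o^i} \preceq (39/\gamma_i) Z(\nu_K)$.

\emph{Remainders.} Let $i = K - j$. By convexity, and then by monotonicity of $\psi(\ell x)/\ell$,
\begin{equation*}
\bbE \psi(\gamma_i Q_j) \leq \bbE \left[ \psi(\gamma_i 2^j f(Y)) \one_{\{m(Y) > j\}} \right]
\leq 2^{K-i} \gamma_i\, \bbE \frac{\psi(\gamma_i 2^{m(Y)} f(Y))}{\gamma_i 2^{m(Y)}} \leq \nu_K(\psi).
\end{equation*}
By Lemma~\ref{lemma:poisson}, $\overline{Q}_j \preceq (4/\gamma_{K-j}) Z(\nu_K)$.

Since $\sum_i 1/\gamma_i < 2$, the bound \eqref{eq:core} follows from \eqref{eq:three-parts} and \eqref{eq:sum-rule}.

\paragraph{Step 7: returning to the original sequence.}
By \eqref{eq:pair}, $\bbP(L' > x) \leq \bbeta(x s_0/4)$ for all $x > 0$. Indeed, the right side equals $1$ for $x < 1$, and it is at least $p_k$ for $2^k \leq x < 2^{k+1}$. Thus $s_0 L'/4$ is stochastically dominated by the randomized average-mixing time. We may therefore adjoin to $(Y, L')$ a uniform variable $U$ such that $L = \abtmix(U)$ satisfies $s_0 L' \leq 4 L$. Then
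\begin{equation*}
t_0 \leq t_0 L' \leq 8 \kappa L.
\end{equation*}
This defines the coupling $(Y, U)$, independently of $f$ and $n$.

Suppose that $n \geq t_0$, and let $K$ be minimal with $2^K \geq \lceil n/t_0 \rceil$. Then $2^K t_0 \leq 4n$. Split $S_n(f)$ into $t_0$ sums according to the residue of the time index. By stationarity, each has the law of a sum of the form \eqref{eq:core}. Hence $S_n(f) \preceq C t_0 Z(\nu_K)$ by \eqref{eq:sum-rule}. For every gauge,
\begin{equation*}
\nu_K(\psi(t_0\, \cdot)) \leq C_3 2^K t_0\, \bbE \frac{\psi(t_0 L' f(Y))}{t_0 L'} \leq 4 C_3 n\, \bbE \frac{\psi(8 \kappa L f(Y))}{8 \kappa L}.
\end{equation*}
By \eqref{eq:surrogate-intensity} and Lemma~\ref{lemma:poisson}(i), $t_0 Z(\nu_K) \preceq 8 \kappa C_3 W_n(f)$, as required.

If $n < t_0$, then $S_n(f) \preceq n f(Y) \preceq 4 Z(\Law(n f(Y)))$. Since $n \leq 8 \kappa L$,
\begin{equation*}
\bbE \psi(n f(Y)) \leq n\, \bbE \frac{\psi(8 \kappa L f(Y))}{8 \kappa L},
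\end{equation*}
and so $S_n(f) \preceq 32 \kappa W_n(f)$. \qed

\subsection{Proof of Theorem~\ref{theorem:converse}}
Let $\ell = \lfloor L \rfloor$. Let $Y' \sim \pi$ and a sign $\sigma$ be independent of each other and of $(Y, L)$, and let $\Gamma$ be the law of the mark $(\ell, Y, Y', \sigma)$. For each $u \in \bbZ$, take an independent Poisson process of marks with intensity $\Gamma/(2\ell)$. A mark at $u$ covers the times $u, \dots, u + \ell - 1$. It displays $Y$ if $\sigma = 1$, and $Y'$ otherwise. If exactly one mark covers $t$, let $X_t$ be its displayed value. Otherwise, let $X_t$ be a fresh draw from $\pi$.

The sequence is stationary. The marks covering a given time form a Poisson process of intensity $\Gamma/2$, so $X_t \sim \pi$. The past up to time $0$ and the future from time $s$ share only the marks that cover both $0$ and $s$. Their expected number is $\frac12 \bbE[(\ell - s)_+/\ell] \leq \bbeta(s)/2$. Replace these marks by an independent copy when constructing the future. The result has the same law, is independent of the past, and differs from the true future with probability at most $\bbeta(s)$. Hence $\beta \leq \bbeta$.

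It suffices to treat finite classes, so let $f$ be vector-valued with $\pi f = 0$, and let $\nrm{\cdot}$ be the maximum norm. For $n = 1$, we have $\bbE \nrm{W_1(f)} \leq \bbE \nrm{f(Y)} = \bbE \nrm{S_1(f)}$. Now let $n \geq 2$. Index by $p$ the marks that cover some time in $\{1, \dots, n\}$, and let $V_p$ be the number of such times covered by $p$ alone. Reversing all signs preserves the law of $S_n(f)$. The triangle inequality, followed by Jensen's inequality in the $Y_p'$, gives
\begin{equation*}
\bbE \nrm{S_n(f)} \geq \frac12 \bbE \Big\Vert \sum_p \sigma_p V_p \left( f(Y_p) - f(Y_p') \right) \Big\Vert \geq \frac12 \bbE \Big\Vert \sum_p \sigma_p V_p f(Y_p) \Big\Vert.
\end{equation*}
Put $\omega = \ell/(n + \ell - 1)$. The indexed marks form a Poisson process of intensity $\Gamma/(2\omega)$. Given the marks, their starting times are independent and uniform over the $n + \ell_p - 1$ possible values. Each time in $\{1, \dots, n\}$ is then covered by $p$ with probability $\omega_p$, and
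\begin{equation*}
\bbE[V_p \mid \text{marks}] = n \omega_p \prod_{p' \neq p} (1 - \omega_{p'}) = \ell_p' \prod_{p'} (1 - \omega_{p'}), \qquad \ell' \eqdef \frac{n \ell}{n-1}.
\end{equation*}
By Jensen's inequality and homogeneity,
\begin{equation*}
\bbE \nrm{S_n(f)} \geq \frac12 \bbE \Big[ \prod_p (1 - \omega_p) \Big\Vert \sum_p \sigma_p \ell_p' f(Y_p) \Big\Vert \Big].
\end{equation*}
Weighting a Poisson process of intensity $\mu$ by $\prod_p (1 - \omega_p)$ gives $e^{-\mu(\omega)}$ times the law of a Poisson process of intensity $(1 - \omega) \mu$. Here $\mu(\omega) = 1/2$ and $(1 - \omega)\mu = n \Gamma/(2 \ell')$. The last display thus equals $\frac12 e^{-1/2} \bbE \nrm{Z(\nu)}$, where, because $\ell' \geq L/2$,
\begin{equation*}
\nu(\psi) = \frac{n}{2} \bbE \frac{\psi(\ell' f(Y))}{\ell'} \geq n\, \bbE \frac{\psi(L f(Y)/2)}{L}.
\end{equation*}
Lemma~\ref{lemma:poisson}(i) gives $W_n(f)/2 \preceq Z(\nu)$, and $e^{-1/2}/4 > 1/7$. \qed

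\subsection{Proof of Theorem~\ref{theorem:arbitrary}}
Assume that $\pi f = 0$, and put $g_k = \atmix(\xi_k)$. Define $\calK_0 = \{0\}$ and
\begin{equation*}
\calK_k = \calK_{k-1} \cup \left( \calK_{k-1} + \max \calK_{k-1} + g_k \right).
\end{equation*}
Then $|\calK_K| = 2^K$ and $\max \calK_K = 2^K \sum_k 2^{-k} g_k \leq 2^K s$.

Build a tree as in Step 2 above, in which a node of height $k$ carries a string with the law of $(X_t)_{t \in \calK_k}$. Its halves $A$ and $B$ are at distance $g_k$. By Lemma~\ref{lemma:maximal}, we can choose $B^*$ so that $E_v = \{B \neq B^*\}$ has probability at most $\xi_k$. Write $X^{v*} = (A, B^*)$, and for $k \geq 1$ let $w_k$ be the density with respect to $\pi$ of
\begin{equation*}
\frac{1}{3 \cdot 2^k} \sum_{t=1}^{2^k} \bbE \left[ \one_{E_v} \left( 2 \delta_{X_t^v} + \delta_{X_t^{v*}} \right) \right], \qquad h(v) = k.
\end{equation*}
Then $0 \leq w_k \leq 1$ and $\pi w_k \leq \xi_k$.

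Fix coefficients in $\{0,1\}$ for the root string, and let $T_v = \sum_t c_{v,t} f(X_t^v)$. These vectors are centered and satisfy the hypotheses of Lemma~\ref{lemma:tree}. By convexity, $\nu_v(\psi) \leq 6 \int \psi(2^k f) w_k d\pi$ at height $k$. Applying Lemma~\ref{lemma:poisson}(i) to the jumps, and Lemma~\ref{lemma:poisson}(i) and (ii) to the leaves, we obtain
\begin{equation*}
T_o \preceq 78 \sum_{k=0}^K 2^k Z_k(f).
\end{equation*}
Finally,
\begin{equation*}
S_n(f) = 2^{-K} \sum_{u = 1 - \max \calK_K}^{n}\ \sum_{t \in \calK_K} \one_{\{1 \leq t + u \leq n\}} f(X_{t+u}).
\end{equation*}
There are at most $2^{K+1} s$ inner sums. By stationarity, each has the law of $T_o$ for some choice of coefficients. The theorem follows from \eqref{eq:sum-rule}. \qed

\subsection{Proof of Corollary~\ref{corollary:rate}}
Centering the functions adds at most $\sqrt{N}$ to the expected supremum of a signed sum of $N$ terms. By Condition~\ref{condition:rate} and concavity, the expected supremum of the signed sums of $f - \pi f$, over any Poisson process with total mass at most $\mu$, is at most
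\begin{equation}
\label{eq:poisson-rate}
2 \mu \min\{ 1, (d/\mu)^\alpha \}.
\end{equation}
Split $W_n$ according to whether $L_i \in [2^k s_0, 2^{k+1} s_0)$, for $k \geq 0$. The retained points of the $k$th part form a Poisson process of mass at most $(n/s_0) 2^{-k(1+b)}$. By the contraction principle for signs, we may raise their weights to $2^{k+1} s_0$. With $\epsilon = d s_0/n$, this yields
\begin{equation}
\label{eq:surrogate-rate}
\frac1n \bbE \nrm{W_n}_\calF \leq 4 \sum_{k \geq 0} 2^{-kb} \min \left\{ 1, \big( \epsilon 2^{k(1+b)} \big)^\alpha \right\} \leq C \epsilon^{\min\{\alpha,\, b/(1+b)\}}.
\end{equation}
The last inequality is immediate if $\epsilon \geq 1$ or $\alpha(1+b) < b$. Otherwise, split the sum at $2^{k(1+b)} = 1/\epsilon$ into two geometric series. Theorem~\ref{theorem:main} completes the proof. \qed

\subsection{Proof of Corollary~\ref{corollary:fuk}}
We use the following case of the Fuk--Nagaev inequality of \citet{einmahl2008}. For independent centered vectors $V_i$ in a separable Banach space, $q > 2$ and $y > 0$,
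\begin{equation*}
\bbP \Big( \Big\Vert \sum_i V_i \Big\Vert \geq 2 \bbE \Big\Vert \sum_i V_i \Big\Vert + y \Big) \leq e^{-y^2/(3 \Sigma)} + C_q y^{-q} \sum_i \bbE \nrm{V_i}^q,
\end{equation*}
where $\Sigma$ is the supremum of $\sum_i \bbE g(V_i)^2$ over the dual unit ball. It extends to finite-dimensional Poisson sums with bounded jumps by binomial approximation.

Put $R = \bbE \nrm{W_n}_\calF$, and first work with a finite subclass. Remove from $W_n$ the terms with $L_i > y$. This changes the sum with probability at most $n \bbeta(y)/y$, and does not increase its expected norm. We have $\Sigma \leq n \varsigma^2$ by the rearrangement inequality. Since $s^r \bbeta(s)$ is non-decreasing,
\begin{equation*}
\bbE[ L^{r+1} \one_{\{L \leq y\}} ] \leq (r+1) \int_0^y s^r \bbeta(s) ds \leq (r+1) y^{r+1} \bbeta(y).
\end{equation*}
Taking $q = r + 2$, we find
\begin{equation*}
\bbP( \nrm{W_n} \geq 2R + y ) \leq e^{-y^2/(3 n \varsigma^2)} + C n \bbeta(y)/y.
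\end{equation*}
Let $C_0$ be the constant of Theorem~\ref{theorem:main}, and apply the theorem to the convex function $(\nrm{\cdot}/C_0 - 2R - x)_+$. Integrating the last bound over $y \geq x$, and using $\int_x^\infty \bbeta(y) y^{-1} dy \leq \bbeta(x)/a$, gives
\begin{equation*}
\bbE \left( \nrm{S_n}/C_0 - 2R - x \right)_+ \leq \frac{3 n \varsigma^2}{2x} e^{-x^2/(3 n \varsigma^2)} + C n \bbeta(x).
\end{equation*}
This extends to $\calF$ by monotone convergence. Markov's inequality at level $x$ proves the first claim.

For \eqref{eq:sample-complexity}, note that $\varsigma^2 \leq \bbE L = s_0 b/(b-1)$, the case $\varsigma = 0$ being trivial, and that $R \leq C \sqrt{d s_0 n}$ by \eqref{eq:surrogate-rate}. Take $x = c \eps n$, with $c > 0$ small and depending only on $b$. For $C_b$ large enough, \eqref{eq:sample-complexity} ensures that $x \geq \max\{s_0, \varsigma \sqrt n, R\}$ and that both terms of the probability bound are at most $\delta/2$. \qed

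\subsection{Proof of Corollary~\ref{corollary:clt}}
Write $\nrm{g}_*^2 = \bbE[L (g(Y) - \pi g)^2]$, and let $\calF_\delta$ be the set of differences $f - f'$ of members of $\calF$ with $\nrm{f - f'}_* < \delta$. We use the characterization of Donsker classes by equicontinuity in mean \citep[Section~2.3]{vaart1996}. It shows that the weighted class has an integrable envelope, that $\calF$ is totally bounded for $\nrm{\cdot}_*$, and that the expected supremum over $\calF_{\delta_n}$ of $n$ iid weighted terms is $o(\sqrt n)$ whenever $\delta_n \to 0$.

Replacing $n$ by $N_n$ multiplies this expectation by at most $\bbE \lceil N_n/n \rceil \leq 2$. Theorem~\ref{theorem:main} then gives $\bbE \nrm{S_n}_\calF < \infty$ and $\bbE \nrm{S_n}_{\calF_{\delta_n}} = o(\sqrt n)$, which is asymptotic equicontinuity.

It remains to show that $n^{-1/2} S_n(g)$ has a centered Gaussian limit, possibly degenerate, for each $g$ in the span of $\calF$. For bounded $g$, this follows from $\sum_s \beta(s) < \infty$ by the central limit theorem of \citet{ibragimov1962}. In general, the truncations $g_k = g \one_{\{|g| \leq k\}}$ satisfy $\nrm{g - g_k}_* \to 0$, because $\nrm{g}_* < \infty$ and $\bbE L < \infty$. By \eqref{eq:variance}, $\sup_n n^{-1} \bbE S_n(g - g_k)^2 \to 0$. The central limit theorem therefore passes from the $g_k$ to $g$. \qed

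\subsection{Proof of Corollary~\ref{corollary:bernstein}}
The claim is trivial for $n < \tau$. Otherwise, let $s = 7\tau$, and let $K \geq 1$ be minimal with $2^K s \geq n$. Then $2^K \leq 2n/\tau$ and $K \leq \log_2(2n)$. Set $\xi_k = 8^{-k} \exp(-2^k/K)$. We have $\sum_k \xi_k \leq 1/7$ and
\begin{equation*}
1 + \sum_{k=1}^K 2^{-k} \atmix(\xi_k) \leq 1 + \tau (2 \log 8 + 1) \leq s.
\end{equation*}
Thus Theorem~\ref{theorem:arbitrary} applies. Write $V = \sum_k 2^k Z_k$. By \eqref{eq:poisson-rate} and $\alpha \leq 1/2$,
\begin{equation*}
\bbE \nrm{V}_\calF \leq 2 d^\alpha \sum_{k \geq 0} 2^k (2^K 16^{-k})^{1 - \alpha} \leq 4 d^\alpha 2^{K(1-\alpha)}.
\end{equation*}
For independent vectors $V_i$, the martingale differences of $\nrm{\sum_i V_i}$ are bounded by $\nrm{V_i} + \bbE \nrm{V_i}$ \citep{yurinskii1974}. With $\varphi(x) = e^x - 1 - x$, it follows by convexity that for $\lambda \geq 0$,
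\begin{equation*}
\log \bbE e^{\lambda \nrm{\sum_i V_i}} \leq \lambda \bbE \Big\Vert \sum_i V_i \Big\Vert + \sum_i \bbE \varphi(2 \lambda \nrm{V_i}).
\end{equation*}
We pass to Poisson sums by binomial approximation for finite classes, and then to $\calF$ by monotone convergence. Put $\xi_0 = 1$, and use $\varphi(x) \leq x^2 e^x/2$ for $x \geq 0$. For $0 \leq \lambda \leq 1/(2K)$, we obtain
\begin{equation*}
\log \bbE e^{\lambda \nrm{V}_\calF} - \lambda \bbE \nrm{V}_\calF \leq \sum_{k=0}^K 2^{K-k} \xi_k\, \varphi(2^{k+1} \lambda) \leq C \lambda^2 2^K.
\end{equation*}
By Theorem~\ref{theorem:arbitrary}, the Laplace transform of $\nrm{S_n}_\calF/(156 s)$ is at most that of $\nrm{V}_\calF$. The Chernoff bound with $\lambda = \min\{ \sqrt{2^{-K} \log(1/\delta)}, 1/(2K) \}$ completes the proof. \qed

\end{document}
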